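# Detection Boundaries for Specification Tests in Random Coefficient Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask what a specification test of the linear random coefficient model gains by using the whole conditional distribution instead of its moments. Suppose that the density of the $d$ coefficients is of order $|b|^{-d-\alpha}$ in every direction. Consider a smooth, sufficiently decaying deviation whose first violated conditional moment restriction has order $k$. The detection boundary for tests with uniform size control is $n^{-1/2}$ if $\alpha>2k$, $\sqrt{(\log n)/n}$ if $\alpha=2k$, and $n^{k/\alpha-1}$ if $k<\alpha<2k$. If $\alpha\le k$, small deviations satisfy the null hypothesis exactly. A single self-normalized moment test attains all three rates, and it controls size in finite samples without moment conditions. We also compute the tangent space of the model, both for these tails and for densities comparable to a positive elliptical one, the Gaussian included. The square-integrable moment conditions span all overidentifying restrictions. Finally, in the binary model with a bounded special regressor, every small smooth deviation satisfies the null if the coefficient density is bounded below on a large enough ball.

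**Keywords:** Specification testing, random coefficients, detection boundary, heavy tails, local overidentification, Radon transform.

*JEL classification:* C12, C14

## 1 Introduction

Random coefficient models allow for rich heterogeneity, and this flexibility makes them hard to refute. A researcher who fails to reject such a model should know which misspecifications could have been found at all. This paper studies that question for the hypothesis

$$H_{\rm lin}:\quad Y=X'B\ \text{ for some random vector } B\in\mathbb R^d \text{ independent of } X. \tag{1.1}$$

Since $X$ may contain powers of a regressor, (1.1) includes polynomial models such as quadratic Engel curves.

Under $H_{\rm lin}$, the $k$-th conditional moment of $Y$, if it exists, is a homogeneous polynomial of degree $k$ in $X$. Breunig and Hoderlein [2016, 2018], henceforth BH, propose to go beyond these restrictions by comparing conditional characteristic functions. Their test uses the whole distribution and is defined without moments. One might hope that a refinement of it would detect smooth deviations at nearly the parametric rate whatever the tails.

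An example shows the obstacle. Let $W\in(0,1)$, let $\zeta$ be standard Cauchy and independent of $W$, and put

$$Y=-\pi^{-1}\{W\log W+(1-W)\log(1-W)\}+\zeta. \tag{1.2}$$

Every conditional quantile is strictly concave in $W$. Yet (1.2) is exactly a linear random coefficient model. Take independent stable variables $S_1,S_2,S_3$ with characteristic function $\exp(-|t|-(2i/\pi)t\log|t|)$. Multiplying characteristic functions shows that $(S_2-S_3)/2+W(S_1-S_2)/2$ has the conditional law (1.2). Clifford and Cosma [2013] use this property of stable laws to estimate entropies.

We show that (1.2) is one end of a scale. Let $B$ have a density of order $|b|^{-d-\alpha}$ in all directions. Add $\epsilon h$ to the conditional density of $Y$, where $h$ is smooth, decays sufficiently fast, and first violates the moment restriction of order $k$. For tests that control size uniformly, the outcome is as follows.

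| Tail index | Smallest detectable order of $\epsilon$ |
|---|---|
| $\alpha>2k$ | $n^{-1/2}$ |
| $\alpha=2k$ | $\sqrt{(\log n)/n}$ |
| $k<\alpha<2k$ | $n^{k/\alpha-1}$ |
| $\alpha\le k$ | none near zero: $H_{\rm lin}$ holds for small $\epsilon$ |

*Table 1: Detection boundaries.*

These rates are the sampling errors of the $k$-th empirical moment, and no test improves on them. This remains so when $h$ has compact support, and when the regressors have full support so that the law of $B$ is identified. The reason is that a deviation in the center of the distribution can be imitated by a linear model whose error has been moved into the tails. The lower bound spreads this error optimally over dyadic scales. It is attained by a test that uses neither $\alpha$ nor $k$ and is valid for every law of $B$.

At the parametric rate we obtain exact constants. For the tails above, and for densities comparable to a positive elliptical density, the orthogonal complement of the tangent space is spanned by the square-integrable moment conditions. The power envelope is therefore that of moment tests. If the variance is infinite, the envelope equals the nominal level.

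**Extensions.** BH also treat binary outcomes with a special regressor. If that regressor is bounded, the tails are not observed. We show that the null then contains every small smooth perturbation, even for Gaussian coefficients. The same holds for censored outcomes.

**Related Literature.** The closest work is BH, which gives null limits and power results for a sieve statistic, but no lower bound. We compare the results in Remark 2.2, with numbering from the 2016 version. Identification and estimation go back to Beran and Hall [1992] and Hoderlein et al. [2010], and Gaillac and Gautier [2021] treat limited regressor variation. Ingster et al. [2011] derive minimax rates for signal detection from Radon data. There the null is simple, whereas our boundaries come from its composite nature.

Hermann and Holzmann [2025] and Botosaru and Powell [2026] study moments of the coefficients. The latter obtain efficiency within a conditional moment model and leave aside the further restrictions of the structural model. Escanciano [2020] proves irregularity results by an argument designed to avoid computing the tangent space. Theorem 2.4 computes this space, and so determines local overidentification in the sense of Chen and Santos [2018].

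In tomography, the moment restrictions are the range conditions of Helgason [1999]. Solmon [1987] and Madych and Solmon [1988] showed that finitely many of them give a preimage with polynomial decay. Our Lemma A.1 is a quantitative variant of their results, and the last row of Table 1 follows quickly from it. Hiding a deviation in the tails goes back to Bahadur and Savage [1956], and exponents of the form $1/\alpha-1$ are familiar from mean estimation (Devroye et al. [2016]). Self-normalization under heavy tails goes back to Efron [1969]. To our knowledge, the detection boundaries, the validity of the test over the entire null, the tangent space and the result for binary outcomes are new.

**Overview of Paper.** Section 2 introduces the alternatives and the test, and gives the lower bound, its attainment and the power envelope. Section 3 covers binary and censored outcomes. Section 4 applies the results to Engel curves, and Section 5 concludes. All proofs are in the appendix.

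## 2 The Detection Boundary and a Test that Attains It

### 2.1 General Assumptions and Examples of Alternatives

We divide the outcome and the regressors by the Euclidean norm of the regressor vector. This leaves (1.1) unchanged and puts $X$ on the unit sphere $\mathbb S\subset\mathbb R^d$, where $d\ge2$.

**Assumption 1.** *The observations $(X_j,Y_j)$, $1\le j\le n$, are i.i.d., and $X$ takes values in an open hemisphere of $\mathbb S$.*

The hemisphere condition holds whenever there is an intercept. The law $P_X$ is otherwise arbitrary, and $\mathcal X$ denotes its support. Let $\mathcal Q_j\subset L^2(P_X)$ be the space of homogeneous polynomials of degree $j$. On the sphere, $\mathcal Q_j\subset\mathcal Q_{j+2}$.

If $B$ has density $f$, we write $P_f$ for the law of $(X,Y)$. The conditional density of $Y$ is then $p(y|x)=(Rf)(x,y)$, where

$$(Rg)(x,y)=\int_{x^\perp}g(yx+v)\,dv$$

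is the Radon transform. Let $T(r)=P(|B|>r)$.

**Assumption 2.** *There is $c>0$ such that $T(2r)\ge cT(r)$ for all $r\ge0$, and $f(b)\ge cT(|b|)(1+|b|)^{-d}$ for all $b$.*

Thus the tail is of polynomial type and is present in every direction. We say that $f$ has *tail index* $\alpha>0$ if $f(b)\ge c(1+|b|)^{-d-\alpha}$ and $T(r)\le C(1+r)^{-\alpha}$. This implies Assumption 2. It covers the multivariate Student law and its mixtures with any lighter-tailed density. It does not cover independent Student coordinates.

The alternatives are built from smooth functions $h$ on $\mathbb S\times\mathbb R$ that are *even*, meaning $h(-x,-y)=h(x,y)$. With an intercept and bounded original regressors, $\mathcal X$ and $-\mathcal X$ are disjoint, so evenness is no restriction. Derivatives in $x$ refer to the extension $h(x/|x|,y)$. Put $\mu_j(x)=\int y^jh(x,y)\,dy$.

**Definition 1.** *Let $k\ge1$, $L\geq1$ and $N=2d+k+2$. The class $\mathcal D_k(L)$ consists of the smooth even $h$ with*

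$$|\partial_x^\gamma\partial_y^jh(x,y)|\le L\,T(|y|)(1+|y|)^{-k-j-1}\quad\text{for }|\gamma|,j\le N, \tag{2.1}$$

$$\mu_0=0\text{ on }\mathcal X,\qquad \mu_j\in\mathcal Q_j\ \text{ for }1\le j<k. \tag{2.2}$$

*The subclass $\mathcal D_k^*(L)$ also requires that $\mu_k$ have $L^2(P_X)$ distance at least $1/L$ from $\mathcal Q_k$.*

We write $P_{\epsilon,h}$ for the law with marginal $P_X$ and conditional density $p+\epsilon h$. Under Assumption 2 we have $|h|\le Cp$ on $\mathcal D_k(L)$, by (A.1) below. Throughout, $\epsilon>0$ is small enough for $p+\epsilon h$ to be nonnegative.

**Example 1** (Deviations in the center). Let $h$ be smooth and even, with compact support and $\mu_0=0$. If it violates some moment restriction, then $h\in\mathcal D_k^*(L)$ for large $L$, where $k$ is the first violated order. If it violates none, it belongs to $\mathcal D_k(L)$ for every $k$, with $L$ depending on $k$. When $\mathcal X$ is infinite, every order $k$ occurs.

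**Example 2** (Omitted terms). With Student coefficients and bounded regressors, an omitted power of a regressor gives $k=1$ if its coefficient has nonzero mean. It gives $k=2$ if the coefficient is random with mean zero. Section 4 has the precise statement.

### 2.2 The Test Statistic

Fix $k\ge1$ and a monomial $w$. Regress $w(X_j)$ on the monomials of degree $k$ in $X_j$ by least squares. Let $\widehat w_j$ be the residuals, and let $\kappa$ be $n$ times the largest diagonal entry of the hat matrix. With $0/0=0$, define

$$S_n(k,w)=\frac{\big(\sum_j\widehat w_jY_j^k\big)^2}{\kappa\,\max_j\widehat w_j^2\ \sum_jY_j^{2k}}.$$

Enumerate all pairs as $(k_l,w_l)$, $l\ge1$. The test $\phi_n^*$ of level $a\in(0,1)$ rejects when

$$\max_{l\le n}\,2^{-l}S_n(k_l,w_l)>49/a.$$

**Theorem 2.1.** *Let Assumption 1 and $H_{\rm lin}$ hold, with any law of $B$. Then $P(S_n(k,w)>49/a)\le a$ for all $n,k,w$ and $a\in(0,1)$. Hence $\phi_n^*$ has level $a$.*

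The moments need not exist. Instead, the residuals are orthogonal to $(X_j'b)^k$ for each individual value $b$, and under the null the coefficients are matched to the regressors at random. The critical value is conservative, and we use it only to establish rates.

### 2.3 A Lower Bound for All Tests

Define

$$V(M)=E[\min(|B|,M)^{2k}],\qquad r_n=\inf_{M\ge1}\Big\{M^kT(M)+\sqrt{V(M)/n}\Big\}. \tag{2.3}$$

**Theorem 2.2.** *Let Assumptions 1 and 2 hold. There is a constant $C$, depending only on $f,P_X,k,L$, such that the following holds for all $h\in\mathcal D_k(L)$.*

*(i) For every $n$ and $\epsilon\le r_n/C$, there is a probability density $\tilde f$ with*

$$\sup_b|\tilde f(b)/f(b)-1|\le C\epsilon/r_n\quad\text{and}\quad \mathrm{TV}\big(P_{\epsilon,h}^{\,n},P_{\tilde f}^{\,n}\big)\le C\epsilon/r_n .$$

*(ii) If $\inf_{M\ge1}M^kT(M)>0$ and $\epsilon\le1/C$, then $P_{\epsilon,h}=P_{\tilde f}$ for a probability density with $\sup|\tilde f/f-1|\le C\epsilon$.*

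Consider any test that has level $a$ on the neighborhood $\{P_{\tilde f}:\sup|\tilde f/f-1|\le\delta\}$, for some $\delta>0$. By part (i), its power tends to at most $a$ when $\epsilon_n=o(r_n)$. This is so even if the test is designed with knowledge of $f$, $h$ and $P_X$.

**Remark 2.1** (Smoothness does not help). If $h$ has compact support, the proof of (i) gives $\tilde f-f\in C_c^\infty(\mathbb R^d)$, with every $L^2$-Sobolev norm of order $\epsilon$. Restricting the null to a Sobolev neighborhood of $f$ therefore leaves the bound intact as $\epsilon\to0$.

### 2.4 Consistency above the Boundary

**Assumption 3.** *There is $C$ such that $r^kT(r)\le CM^kT(M)$ whenever $1\le M\le r$.*

**Theorem 2.3.** *Let Assumptions 1–3 hold. If $\epsilon_n/r_n\to\infty$, then*

$$\inf_{h\in\mathcal D_k^*(L)}P^{\,n}_{\epsilon_n,h}(\phi_n^*\text{ rejects})\to1 .$$

**Corollary 2.1.** *Let Assumption 1 hold and let $f$ have tail index $\alpha$. The detection boundary for every $h\in\mathcal D_k^*(L)$ is given by Table 1. For $\alpha>k$ it is attained by $\phi_n^*$.*

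**Remark 2.2** (Comparison to Breunig and Hoderlein [2016]). Their Proposition 4 concerns signed perturbations of the coefficient density, of magnitude $\sqrt{\varsigma_{m_n}/n}$. Here $m_n$ is the sieve dimension and $\varsigma_{m_n}$ the scale of their statistic. Their residual is bounded, so $\varsigma_{m_n}=O(\sqrt{m_n})$. Their Assumption 2 gives $m_n=o(\sqrt n)$. The magnitude is thus $o(n^{-3/8})$.

By Lemma A.1, our alternatives also arise from signed densities $f+\epsilon g$ with $g\in L^1\cap L^2$. If $k<\alpha\le8k/5$ and $h\in\mathcal D_k^*(L)$, they violate $H_{\rm lin}$, but $r_n\ge cn^{-3/8}$. Such a $k$ exists for every $\alpha>2$. Hence no test with uniform size control attains the BH rate against all smooth deviations. This is not a formal contradiction. Their size statement is pointwise, and their (2.11) also requires the baseline to be a best approximating density.

### 2.5 The Power Envelope under Local Alternatives

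We now turn to deviations of order $n^{-1/2}$, and allow light tails as well.

**Assumption 4.** *Either Assumption 2 holds, or $f(b)/f_*(|A(b-\beta)|)$ is bounded away from zero and infinity for some positive continuous function $f_*$, nonsingular matrix $A$ and vector $\beta$.*

The second case includes Gaussian coefficients. It also includes lognormal-type tails, for which the moments do not determine the distribution.

A *null path* replaces $f$ by $f(1+u/\sqrt n)$ and $dP_X$ by $(1+v/\sqrt n)\,dP_X$, where $u$ and $v$ are bounded with mean zero. Its score is $v(X)+E[u(B)|X,Y]$. The tangent space $\mathcal T$ is the closure of these scores in $L_0^2(P_f)$, the space of square-integrable functions with mean zero. Let $\mathcal M$ be the closed linear span of the functions

$$w(X)\big(Y^j-E[Y^j|X]\big),\qquad j\ge1,\quad E|B|^{2j}<\infty,\quad w\in L^2(P_X),\quad w\perp\mathcal Q_j .$$

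Let $\Pi$ be the orthogonal projection onto $\mathcal M$. Write $\Phi$ for the standard normal distribution function and $z_{1-a}=\Phi^{-1}(1-a)$.

**Theorem 2.4.** *Let Assumptions 1 and 4 hold.*

*(i) We have the orthogonal decomposition $L_0^2(P_f)=\mathcal T\oplus\mathcal M$.*

*(ii) Let $P_n$ be a local alternative with score $s$, that is, $\sqrt n(\sqrt{dP_n}-\sqrt{dP_f})\to\frac12s\sqrt{dP_f}$ in quadratic mean. Any test with asymptotic level $a$ along every null path has limiting power at most*

$$1-\Phi\big(z_{1-a}-\|\Pi s\|\big).$$

*If $\Pi s\neq0$, the bound is attained by rejecting when $n^{-1/2}\sum_j(\Pi s)(X_j,Y_j)>z_{1-a}\|\Pi s\|$.*

The attaining test depends on $f$ and $s$, as is usual for an envelope. If $E|B|^2=\infty$, then $\mathcal M=\{0\}$. The model is then locally just identified, and no such test has nontrivial power against any root-$n$ alternative.

**Example 3** (Efficiency of generalized least squares). Let Assumptions 1 and 4 hold, with $E|B|^2<\infty=E|B|^4$ and $E[XX']$ nonsingular. Put $\sigma^2(X)=\mathrm{Var}(Y|X)$, $\Omega=E[XX'/\sigma^2(X)]$ and

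$$\varphi=\Omega^{-1}X(Y-X'E[B])/\sigma^2(X).$$

Then $E[\varphi|X]=0$ and $E[\varphi|B]=B-E[B]$, so $\varphi$ is an influence function for $E[B]$. For $w\perp\mathcal Q_1$, we have $E[\varphi\, w(X)(Y-X'E[B])]=\Omega^{-1}E[Xw(X)]=0$. Hence the components of $\varphi$ lie in $\mathcal T$, and the efficiency bound is $\Omega^{-1}$. Full independence yields no gain over mean independence.

## 3 Extensions

### 3.1 Binary Response Models

Following Section 3.1 of BH, suppose that we observe $1\{X'B<Z\}$ together with $(X,Z)$, which is independent of $B$. Let $|Z|\le\bar z$. The choice probability is $F_f(x,z)=\int1\{x'b<z\}f(b)\,db$.

**Theorem 3.1.** *Suppose that $f$ is bounded away from zero on $\{|b|\le\bar z+\delta\}$ for some $\delta>0$. There is $c>0$ with the following property. Let $\Delta$ be smooth with $\Delta(-x,-z)=-\Delta(x,z)$. Suppose that its derivatives of orders $0$ to $4d+7$ are bounded by $c$ on $\mathbb S\times[-\bar z-1,\bar z+1]$. Then*

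$$F_f+\Delta=F_{\tilde f}\quad\text{on }\mathbb S\times[-\bar z,\bar z]$$

*for some probability density $\tilde f$.*

No tail condition is needed. As before, the symmetry of $\Delta$ is no restriction with an intercept and bounded original regressors. The null thus has nonempty interior among smooth choice probabilities. Large deviations, such as failures of monotonicity in $z$, remain refutable.

### 3.2 Censored Outcomes

Suppose that the normalized outcome in (1.1) is censored at $\pm\bar z$. The law of the data then depends only on the conditional distribution function on $[-\bar z,\bar z]$, so Theorem 3.1 applies unchanged. Under its condition on $f$, censoring at fixed points removes all power against small smooth deviations.

## 4 Application: Engel Curves

BH apply their test to the degree of an Engel curve. In the original units, consider

$$Y=B_0+B_1W+\dots+B_\ell W^\ell+\tau\xi W^{\ell'},\qquad 1\le\ell<\ell',\quad0<\tau\le1. \tag{4.1}$$

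The null is the random coefficient model of degree $\ell$. The case $(\ell,\ell')=(1,2)$ is the test of a linear against a quadratic Engel curve.

**Proposition 1.** *Let $B$ be nonsingular multivariate Student with $\alpha$ degrees of freedom. Let $W$ be bounded with infinite support. Let $\xi$ be bounded and not almost surely zero, with $B,W,\xi$ independent. Put $k=1$ if $E\xi\ne0$, and $k=2$ otherwise.*

*(i) If $\alpha>k$, the detection boundary for $\tau$ is $r_n^{1/k}$, and $\phi_n^*$ attains it.*

*(ii) If $\alpha\le k$, then for all small $\tau$ the model (4.1) is observationally equivalent to a random coefficient model of degree $\ell$.*

For a centered random coefficient, the boundary is $n^{-1/4}$ if $\alpha>4$ and $n^{1/\alpha-1/2}$ if $2<\alpha<4$. In their Example 1, BH use two conditional moments to distinguish quadratic from linear models. The case $\alpha=2$ shows that, with bounded $W$, this cannot be done under any moment condition of order below two.

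## 5 Conclusion

For coefficients with polynomial tails in all directions, the detectability of a smooth misspecification is determined by the first moment restriction it violates. Tests that use the whole distribution cannot improve on the resulting rate. At the parametric rate they cannot improve on the constant either, and this extends to elliptical light tails. We have not treated deviations of increasing frequency, tails concentrated in a few directions, or tests of degeneracy.

## Mathematical Appendix

The constants $c,C>0$ may change from line to line. They do not depend on $n$, $\epsilon$ or $h\in\mathcal D_k(L)$. Assumption 2 implies

$$T(r)\ge c(1+r)^{-C},\qquad\int_0^\infty\frac{T(r)}{1+r}\,dr<\infty,\qquad p(y|x)\ge\frac{cT(|y|)}{1+|y|}. \tag{A.1}$$

The first bound follows by iterating the doubling condition, and the second from $\int f=1$. For the third, restrict the integral defining $Rf$ to $|v|\le1+|y|$ and use doubling. Lemmas A.1 and A.2 are in the Technical Appendix.

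### Proofs of Section 2.

PROOF OF THEOREM 2.1. For $n=1$ the statistic is zero, so let $n\ge2$. Condition on the coefficients $b_1,\dots,b_n$ and on the unordered regressors $x_1,\dots,x_n$. The data are then $(x_{\pi(i)},x_{\pi(i)}'b_i)$ for a uniform random permutation $\pi$. For any array $(z_{ij})$,

$$E\sum_iz_{i\pi(i)}=\frac1n\sum_{i,j}z_{ij},\qquad \mathrm{Var}\sum_iz_{i\pi(i)}\le\frac1{n-1}\sum_{i,j}z_{ij}^2. \tag{A.2}$$

Indeed, the variance equals the last expression for the doubly centered array (Hoeffding [1951]).

Index the residuals by the $x_j$. If they all vanish there is nothing to prove, so scale them to have $\max_j|\widehat w_j|=1$. Put $s_i=n^{-1}\sum_j(x_j'b_i)^{2k}$ and relabel so that $s_1\ge\dots\ge s_n$. The vector $((x_j'b_i)^k)_j$ lies in the column space of the regression. Therefore

$$\sum_j\widehat w_j(x_j'b_i)^k=0,\qquad \max_j(x_j'b_i)^{2k}\le\kappa s_i. \tag{A.3}$$

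Let $\Gamma=\sum_iY_i^{2k}$ and $m=\lceil16\kappa/a\rceil$. Since $\kappa\ge1$, we have $m\le17\kappa/a$. By Cauchy–Schwarz, the terms $i\le m$ contribute at most $\sqrt{m\Gamma}$ in absolute value to $\sum_i\widehat w_{\pi(i)}Y_i^k$. Let $G$ be the sum of the other terms. It vanishes if $n\le m$ or $s_m=0$.

Otherwise, put $\Sigma=\sum_i\min(s_i,s_m)\ge ms_m$. By (A.2) and (A.3), $EG=0$ and $EG^2\le2\Sigma$. Thus $P(G^2>4\Sigma/a)\le a/2$.

Next, $\Gamma\ge\Gamma_0\equiv\sum_i\min(1,s_m/s_i)Y_i^{2k}$, where $s_m/0=\infty$. The array defining $\Gamma_0$ has entries in $[0,\kappa s_m]$, and they sum to $n\Sigma$. Hence $E\Gamma_0=\Sigma$ and

$$\mathrm{Var}\,\Gamma_0\le2\kappa s_m\Sigma\le2\kappa\Sigma^2/m.$$

Chebyshev's inequality gives $P(\Gamma_0<\Sigma/2)\le8\kappa/m\le a/2$.

With probability at least $1-a$, we therefore have $G^2\le8\Gamma/a$. On that event,

$$\Big|\sum_i\widehat w_{\pi(i)}Y_i^k\Big|\le(\sqrt{17}+\sqrt8)\sqrt{\kappa\Gamma/a}\le7\sqrt{\kappa\Gamma/a}.$$

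A union bound with levels $2^{-l}a$ gives the claim for $\phi_n^*$. □

PROOF OF THEOREM 2.2. By (2.1) and (A.1), the norm in Lemma A.1 is bounded on $\mathcal D_k(L)$. The lemma gives $g$ with

$$Rg=h\text{ on }\mathcal X\times\mathbb R,\qquad\int g=0,\qquad|g(b)|\le C(1+|b|)^{-d-k}.$$

Under the condition of (ii), we have $|g|\le Cf$, and $\tilde f=f+\epsilon g$ proves the claim. We turn to (i).

*Step 1: the range of scales.* Note that $0<r_n\le2$. Put $M_i=2^i$ for $i\ge0$. If $V(M_i)\le nr_n^2/4$, then (2.3) gives

$$M_i^kT(M_i)\ge r_n/2,$$

and hence $V(M_i)\ge M_i^{2k}T(M_i)\ge M_i^kr_n/2$. So there is a first index $I$ with $V(M_I)>nr_n^2/4$. Applying the display for $i<I$, together with Assumption 2, yields

$$f(b)\ge cr_n(1+|b|)^{-d-k}\quad\text{for }|b|\le M_I. \tag{A.4}$$

For $|b|\le1$ this uses only $T(1)>0$ and $r_n\le2$.

Let $U=\sum_{i\le I}M_i^{2k}T(M_i)$. Since $V(M)=\int_0^M2kr^{2k-1}T(r)\,dr$ and $U\ge T(1)$, we have $V(M_I)\le CU$. Thus

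$$U\ge cnr_n^2. \tag{A.5}$$

*Step 2: truncation at one scale.* Fix a smooth $\chi$ with values in $[0,1]$ that equals one for $|b|\le1/2$ and zero for $|b|\ge1$. Put

$$\chi_i=\chi(\cdot/M_i),\qquad \bar g_i=\int g\chi_i\Big/\int\chi_i,\qquad g_i=(g-\bar g_i)\chi_i.$$

Because $\int g=0$, we have $|\bar g_i|\le CM_i^{-d-k}$. The function $g_i$ integrates to zero, vanishes for $|b|\ge M_i$, and satisfies

$$|g_i(b)|\le C(1+|b|)^{-d-k},\qquad|g(b)-g_i(b)|\le C(M_i+|b|)^{-d-k}.$$

Integrating the second bound over a hyperplane gives $|R(g-g_i)|\le CM_i^{-k-1}$. Also, $Rg_i=0$ for $|y|>M_i$. So for $x\in\mathcal X$,

$$|h-Rg_i|\le CM_i^{-k-1}1\{|y|\le M_i\}+|h|\,1\{|y|>M_i\}.$$

*Step 3: averaging over scales.* Put $\lambda_i=M_i^{2k}T(M_i)/U$ and $\tilde g=\sum_{i\le I}\lambda_ig_i$. Then $|h-R\tilde g|\le C\Lambda_1+|h|\Lambda_2$, where

$$\Lambda_1(y)=\sum_{i\le I}\lambda_iM_i^{-k-1}1\{|y|\le M_i\},\qquad\Lambda_2(y)=\sum_{i\le I}\lambda_i1\{|y|>M_i\}.$$

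By (A.1), $\int_{|y|\le M_i}p^{-1}dy\le CM_i^2/T(M_i)$. Expanding the square gives

$$\int\frac{\Lambda_1^2}{p}\,dy\le\frac C{U^2}\sum_{i\le j\le I}M_i^{k+1}M_j^{k-1}T(M_j)\le\frac C{U^2}\sum_{j\le I}M_j^{2k}T(M_j)=\frac CU.$$

Moreover, $\Lambda_2^2\le\Lambda_2\le C|y|^{2k}/U$. So (2.1) and (A.1) give

$$\int\frac{h^2\Lambda_2^2}p\,dy\le\frac CU\int\frac{T(|y|)}{1+|y|}\,dy\le\frac CU.$$

*Step 4: conclusion.* Let $\tilde f=f+\epsilon\tilde g$. It integrates to one, and (A.4) gives $|\tilde f/f-1|\le C\epsilon/r_n$. For $\epsilon/r_n$ small enough, we have $\tilde f\ge f/2$. Step 3 and (A.5) then bound the chi-square divergence:

$$\chi^2(P_{\epsilon,h}\,\|\,P_{\tilde f})\le2\epsilon^2E\int\frac{(h-R\tilde g)^2(X,y)}{p(y|X)}\,dy\le\frac{C\epsilon^2}{nr_n^2}.$$

The Kullback–Leibler divergence is at most the chi-square divergence and is additive over observations. Pinsker's inequality completes the proof.

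For Remark 2.1, note that if $h$ has compact support, the Fourier transform of the function $g$ from Lemma A.1 is bounded and rapidly decreasing. So $g$ lies in every Sobolev space, and the norms of the $g_i$ are bounded uniformly in $i$. □

PROOF OF THEOREM 2.3. Take any sequence $h_n\in\mathcal D_k^*(L)$, with $k$-th moment functions $\mu_{k,n}$. These are uniformly bounded and Lipschitz. Passing to a subsequence, we may assume that they converge uniformly to some $\mu\notin\mathcal Q_k$. Polynomials are dense in $L^2(P_X)$. Hence there is a monomial $w$ whose residual $w^\perp$ from projection onto $\mathcal Q_k$ satisfies

$$\theta\equiv E[w^\perp(X)\mu(X)]\ne0.$$

The law of large numbers, applied to an orthonormal basis of $\mathcal Q_k$, gives $\kappa=O_p(1)$ and $\max_j|\widehat w_j-w^\perp(X_j)|=o_p(1)$. It suffices to show that $S_n(k,w)\to\infty$ in probability.

*Step 1: a null sample.* Let $Y_j^0=X_j'B_j$, where $B_j$ has density $f$. Choose $M$ at which the expression in (2.3) is at most $2r_n$. Assumption 3 gives $T(r)\le Cr_nr^{-k}$ for $r\ge M$. So for every $K>0$,

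$$V(K)\le4nr_n^2+Cr_nK^k.$$

Take $K^k=tnr_n$. Markov's inequality, applied to $\sum_j\min(|B_j|,K)^{2k}$, gives

$$P\Big(\sum_j|B_j|^{2k}>K^{2k}\Big)\le\frac{nV(K)}{K^{2k}}\le\frac4{t^2}+\frac Ct.$$

Together with Theorem 2.1, this shows that

$$\Big(\sum_j(Y_j^0)^{2k}\Big)^{1/2}=O_p(nr_n),\qquad\sum_j\widehat w_j(Y_j^0)^k=O_p(nr_n). \tag{A.6}$$

*Step 2: coupling.* Given $X_j$, couple $Y_j$ and $Y_j^0$ maximally. On the event that they differ, their subdensities are $\epsilon_nh_n^+$ and $\epsilon_nh_n^-$. Put $D_j=Y_j^k-(Y_j^0)^k$. By (2.1) and (A.1),

$$E[D_j|X_j]=\epsilon_n\mu_{k,n}(X_j),\qquad E|D_j|\le C\epsilon_n,\qquad E\big[|D_j|1\{|D_j|>K\}\big]\le\epsilon_n\,\omega(K),$$

where $\omega$ does not depend on $n$ and $\omega(K)\to0$ as $K\to\infty$.

Split $D_j$ at the level $K$. The bounded parts have total second moment at most $CKn\epsilon_n$. This is $o(n^2\epsilon_n^2)$, because $r_n\ge cn^{-1/2}$ implies $n\epsilon_n\to\infty$. The other parts have total absolute mean at most $n\epsilon_n\omega(K)$. Letting $n\to\infty$ and then $K\to\infty$, we obtain

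$$\sum_jw^\perp(X_j)D_j=n\epsilon_n(\theta+o_p(1)),\qquad\Big(\sum_jD_j^2\Big)^{1/2}=o_p(n\epsilon_n).$$

Since $\sum_j|D_j|=O_p(n\epsilon_n)$, we may replace $w^\perp(X_j)$ by $\widehat w_j$.

By (A.6) and $r_n=o(\epsilon_n)$, the numerator of $S_n(k,w)$ is $n^2\epsilon_n^2(\theta^2+o_p(1))$. Its denominator is $o_p(n^2\epsilon_n^2)$. □

PROOF OF COROLLARY 2.1. For $M\ge1$ we have $T(M)\asymp M^{-\alpha}$. If $\alpha\le k$, apply Theorem 2.2(ii). If $\alpha>k$, Assumption 3 holds. The function $V(M)$ is of order $1$, $1+\log M$ or $M^{2k-\alpha}$, according as $\alpha>2k$, $\alpha=2k$ or $\alpha<2k$. In each case $M=n^{1/\alpha}$ attains the infimum in (2.3) up to a constant, which gives the stated rates. Now apply Theorems 2.1–2.3. □

PROOF OF THEOREM 2.4. (i) A function $\psi\in L_0^2(P_f)$ is orthogonal to $\mathcal T$ if and only if $E[\psi|X]=0$ and $E[\psi|B]=0$. The generators of $\mathcal M$ satisfy both conditions, since $(x'b)^j$ and $E[Y^j|X=x]$ belong to $\mathcal Q_j$.

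For the converse, let $J=\sup\{j:E|B|^{2j}<\infty\}$. Let $\mathcal M_0$ be the closed span of the functions $w(X)Y^j$ with integer $0\le j\le J$ and $w\perp\mathcal Q_j$. The continuous map $\psi\mapsto\psi-E[\psi|X]$ sends $\mathcal M_0$ into $\mathcal M$. So it suffices to prove that $E[\psi|B]=0$ implies $\psi\in\mathcal M_0$.

*Step 1: a reference density.* Under Assumption 2, put $\bar p(y)=T(|y|)/(1+|y|)$. In this case $J<\infty$.

In the elliptical case, put $\varrho=|(A')^{-1}X|$ and change variables to

$$A(B-\beta),\qquad (A')^{-1}X/\varrho,\qquad (Y-X'\beta)/\varrho.$$

This preserves (1.1), Assumption 1 and $J$. By the binomial formula, each new generator of $\mathcal M_0$ is a sum of old ones. We may therefore assume that $f(b)\asymp f_*(|b|)$. Let $\bar p$ be the Radon transform of $f_*(|\cdot|)$, so that $p\asymp\bar p$.

In both cases, $\bar p$ is even and locally bounded below, $p\ge c\bar p$, and $\int y^{2j}\bar p<\infty$ exactly when $E|B|^{2j}<\infty$. In particular, $\psi\in L^2(P_X\otimes\bar p)$. Write $\psi=\psi_++\psi_-$ for its even and odd parts in $y$.

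*Step 2: polynomial coefficients.* Since $f>0$, we have $E[\psi(X,X'b)]=0$ for almost every $b$. By Fubini's theorem,

$$E\int\psi(X,y)(Rg)(X,y)\,dy=0\quad\text{for all }g\in C_c^\infty(\mathbb R^d). \tag{A.7}$$

Let $q$ be a homogeneous polynomial of degree $l$. Let $\eta\in C_c^\infty(\mathbb R)$ have the parity of $l$, with vanishing moments of all orders below $l$. The function $q(x)\eta(y)$ is even. Its $j$-th moment is zero unless $j-l$ is nonnegative and even, in which case it is a multiple of $q(x)|x|^{j-l}$. By Lemma A.2, it equals $Rg$ for some $g\in C_c^\infty$.

Put $\Psi_q(y)=E[q(X)\psi_\pm(X,y)]$, with the sign $(-1)^l$. By (A.7) and parity, $\Psi_q$ annihilates the $l$-th derivative of every test function. Thus it is a polynomial of degree below $l$. Having the parity of $l$, it has degree at most $l-2$, and it is zero if $l\le1$.

*Step 3: expansion.* Fix one parity. Continuous functions with compact support in the hemisphere are dense in $L^2(P_X)$, and they extend to $\mathbb S$ with that parity. By Stone–Weierstrass, the increasing union of the $\mathcal Q_l$ of that parity is dense. Choose an orthonormal basis with $e_i\in\mathcal Q_{l_i}$ and $e_i\perp\mathcal Q_{l_i-2}$, where spaces of negative degree are $\{0\}$. Then

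$$\psi_\pm(x,y)=\sum_ie_i(x)\Psi_{e_i}(y)\quad\text{in }L^2(P_X\otimes\bar p).$$

Each $\Psi_{e_i}$ is a polynomial in $L^2(\bar p)$, so its degree is at most $J$. Each power $y^j$ occurring in it has $\mathcal Q_j\subset\mathcal Q_{l_i-2}$, so $e_i\perp\mathcal Q_j$. Every term of the series therefore lies in $\mathcal M_0$.

It remains to check convergence in $L^2(P_f)$. In the elliptical case, this follows from $p\le C\bar p$. In the other case $J<\infty$. On functions $\sum_{j\le J}w_j(x)y^j$, the norm of $L^2(P_X\otimes\bar p)$ is equivalent to $\sum_j\|w_j\|$, and the latter dominates the norm of $L^2(P_f)$. This proves (i).

(ii) Take a null path with score $t$, and put $\sigma=\|s-t\|$. We use local asymptotic normality (van der Vaart [1998], Lemma 25.14) and Le Cam's third lemma. They show that the log likelihood ratio of $P_n^n$ to that path is asymptotically $\mathcal N(-\sigma^2/2,\sigma^2)$ under the path. The Neyman–Pearson lemma bounds the limiting power by $1-\Phi(z_{1-a}-\sigma)$. By (i), the infimum of $\sigma$ over null paths is $\|\Pi s\|$.

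The stated statistic is asymptotically normal with variance $\|\Pi s\|^2$. Its limiting mean is $0$ along null paths and $\|\Pi s\|^2$ along $P_n$. This proves attainment. □

### Proofs of Section 3.

PROOF OF THEOREM 3.1. Multiply $\Delta$ by a fixed even cutoff in $z$ that equals one on $[-\bar z,\bar z]$ and is supported in $[-\bar z-1,\bar z+1]$. Let $h$ be the $z$-derivative of the product. It is even and has $\mu_0=0$ on all of $\mathbb S$.

Apply Lemma A.1 with $k=1$ and $\mathcal X=\mathbb S$. It gives $g$ with $Rg=h$, $\int g=0$ and $|g|\le\epsilon\rho$. Here $\rho(b)\propto(1+|b|^2)^{-(d+1)/2}$ is the multivariate Cauchy density, and $\epsilon$ is a fixed multiple of the bound $c$ in the theorem.

The transform $R\rho$ is the standard Cauchy density in $z$. Choose a smooth even $\eta$ that agrees with it on $[-\bar z,\bar z]$, integrates to one, and vanishes for $|z|\geq\bar z+\delta$. By Lemma A.2, $\eta=R\rho_0$ for a smooth $\rho_0$ supported in $\{|b|\le\bar z+\delta\}$. Put

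$$\tilde f=f+g+\epsilon(\rho-\rho_0).$$

This integrates to one. It also satisfies $\tilde f\ge f-\epsilon\rho_0\ge0$ if $c$ is small.

The function $R(\rho-\rho_0)$ is even in $z$, has integral zero, and vanishes on $[-\bar z,\bar z]$. Its integral over $(-\infty,z)$ is therefore zero for $|z|\le\bar z$. The corresponding integral of $Rg$ is $\Delta(x,z)$. □

### Proofs of Section 4.

PROOF OF PROPOSITION 1. After normalization, the omitted term is $\tau\xi\nu(X)$, where $\nu(x)=x_1(x_2/x_1)^{\ell'}$ on $\mathcal X$. Since $W$ is bounded, $\nu$ extends to a smooth odd function on $\mathbb S$.

The baseline $p(y|x)$ is a Student density whose location and positive scale are smooth in $x$. So $|\partial_x^\gamma\partial_y^jp|\le C_{\gamma,j}(1+|y|)^{-1-\alpha-j}$. By Taylor's formula, (4.1) has conditional density $p+\tau^kh_\tau$, where

$$h_\tau(x,y)=\frac{(-\nu(x))^k}{(k-1)!}\int_0^1(1-t)^{k-1}E\big[\xi^k(\partial_y^kp)(y-t\tau\xi\nu(x)\,|\,x)\big]\,dt.$$

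This function is even and satisfies (2.1) uniformly in $\tau\le1$. Integration by parts gives $\mu_j=0$ for $j<k$, and $\mu_k=\nu^kE[\xi^k]$.

On an infinite set, $W^{k\ell'}$ does not agree with a polynomial of degree at most $k\ell$. Hence $\nu^k\notin\mathcal Q_k$, and $h_\tau\in\mathcal D_k^*(L)$ for a fixed $L$. Apply Theorems 2.2 and 2.3 with $\epsilon=\tau^k$. □

### Technical Appendix.

For $N=2d+k+2$, define

$$\|h\|_k=\max_{|\gamma|,j\le N}\int(1+|y|)^{k+j}\sup_{x\in\mathbb S}|\partial_x^\gamma\partial_y^jh(x,y)|\,dy.$$

**Lemma A.1.** *Let $h$ be smooth and even, with $\|h\|_k<\infty$, and let (2.2) hold. Then there is a continuous $g$ with $\int g=0$, $Rg=h$ on $\mathcal X\times\mathbb R$, and*

$$|g(b)|\le C\|h\|_k(1+|b|)^{-d-k}.$$

*The constant depends only on $d$, $k$ and $\mathcal X$.*

*Proof.* Assume that $\|h\|_k\le1$.

*Step 1: removing the lower moments.* For $j<k$, choose a homogeneous polynomial $q_j$ of degree $j$ that agrees with $\mu_j$ on $\mathcal X$. Thus $q_0=0$. By finite dimensionality, the coefficients can be taken bounded by $C$.

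Choose $g_0$ with $\int(x'b)^jg_0(b)\,db=q_j(x)$ for $j<k$. This prescribes finitely many moments, so $g_0$ can be a combination of fixed functions in $C_c^\infty$ with bounded weights. Fix $\eta_j\in C_c^\infty(\mathbb R)$ with the parity of $j$ and $\int y^i\eta_j=1\{i=j\}$ for $i,j<k$. Put

$$h_1=h-Rg_0-\sum_{j<k}(\mu_j-q_j)(x)\,\eta_j(y).$$

Then $h_1$ is even, $\|h_1\|_k\le C$, and $h_1=h-Rg_0$ on $\mathcal X\times\mathbb R$. Its moments of orders below $k$ vanish on all of $\mathbb S$.

*Step 2: Fourier bounds.* By evenness, the formula $G(tx)=\int e^{ity}h_1(x,y)\,dy$ defines a function on $\mathbb R^d$, with $G(0)=0$. Applying $(t\partial_t)^j\partial_x^\gamma$ to this integral gives the Fourier transform of

$$u=(-1-y\partial_y)^j\partial_x^\gamma h_1.$$

Let $j+|\gamma|\le d+k+1$. Integration by parts shows that the moments of $u$ of orders below $k$ vanish. Also, $\int|y|^k|u|\,dy\le C$ and $\int|\partial_y^{d+1}u|\,dy\le C$. The transform of $u$ is therefore bounded by $C\min(|t|^k,|t|^{-d-1})$. Passing from polar to Cartesian coordinates gives

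$$|\partial^\gamma G(\xi)|\le C|\xi|^{-|\gamma|}\min(|\xi|^k,|\xi|^{-d-1}),\qquad \xi\neq0,\quad|\gamma|\le d+k+1.$$

*Step 3: inversion.* Let $g_1$ be the inverse Fourier transform of $G$. It is real and continuous. Split $G$ by a smooth dyadic partition of unity into pieces with $|\xi|\asymp\lambda$, and integrate each piece by parts. This gives

$$|g_1(b)|\le C\sum_{\lambda\in2^{\mathbb Z}}\frac{\lambda^d\min(\lambda^k,\lambda^{-d-1})}{(1+\lambda|b|)^{d+k+1}}\le C(1+|b|)^{-d-k}.$$

Thus $g_1$ is integrable, and $\int g_1=G(0)=0$. The continuous functions $(Rg_1)(x,\cdot)$ and $h_1(x,\cdot)$ have the same Fourier transform, so they are equal. Take $g=g_0+g_1$. □

The following result is quoted from Helgason [1999, Chapter I, Theorems 2.6 and 2.10].

**Lemma A.2.** *Let $h$ be smooth and even on $\mathbb S\times\mathbb R$, and let it vanish for $|y|>r$. Suppose that, for every $j\ge0$, the function $\int y^jh(x,y)\,dy$ is the restriction to $\mathbb S$ of a homogeneous polynomial of degree $j$. Then $h=Rg$ for some $g\in C_c^\infty(\mathbb R^d)$ that vanishes for $|b|>r$.*
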